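# Forged Edges in Directional Sinogram Inpainting: Sharp Exponents for Vanishing Blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint model of Tovey et al. for limited angle tomography inpaints the sinogram along directions read from the reconstruction after a blur of width $\rho$. Their theory needs $\rho>0$, yet they attribute a remaining artefact to this blur. In this paper we determine what happens to global minimisers as the blur is reduced. We work on a disc, with the coefficient functions of their experiments, integration scale $\sigma=\kappa\rho$ and ellipticity floor $\varepsilon$. For square integrable data and fixed weights, the reconstructions converge to the plain Total Variation (TV) reconstruction as $\rho,\varepsilon\to0$. The reason is that tiny specks in the sample can forge the edges which the regulariser looks for. For exact data from a piecewise Lipschitz sample, the optimal energy exceeds that of the TV model by at most $C(\varepsilon+\rho^\gamma\log(1/\rho))$, where $\gamma=1/3$ if $\kappa=0$ and $\gamma=4/9$ if $\kappa>0$. We prove that both exponents are optimal under a non-degeneracy condition, which holds for a low contrast phantom of two concentric discs.

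## 1 Introduction

### 1.1 Problem Formulation

In limited angle tomography, a sample $u$ is recovered from line integrals $b$ known only on a part $Z'$ of the sinogram domain. We write $Z''$ for the missing part and $\mathcal R$ for the X-ray transform. A standard reconstruction is the minimiser $u_*$ of
$$T(u)=\frac{\alpha_2}{2}\|\mathcal Ru-b\|_{Z'}^2+\beta_1\operatorname{TV}(u),\qquad u\ge0 .$$
To improve on it, Tovey et al. [1] introduce a complete sinogram $v$ and minimise
$$E(u,v)=T(u)+\frac{\alpha_1}{2}\|\mathcal Ru-v\|_{Z''}^2+\frac{\alpha_3}{2}\|v-b\|_{Z'}^2+\beta_2\int|A_{\mathcal Ru}Dv|.\tag{1.1}$$
The norms are $L^2$ norms and all weights are positive. The matrix $A_{\mathcal Ru}$ makes jumps of $v$ cheap along edges of $\mathcal Ru$, which are detected after a blur of width $\rho$.

The lower semi-continuity result [1, Theorem 3.1] assumes $\rho>0$. On the other hand, [1, Section 5.3] traces two streaks in a reconstruction to this blur, which tolerates a misalignment at the interface of $Z'$ and $Z''$. We ask how far the model can be improved by reducing $\rho$.

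We measure the effect of the three additional terms by
$$\operatorname{gap}=\inf E-\min T\ \ge 0 .$$
Call $(u,v)$ an *almost minimiser* if $E(u,v)\le\inf E+\rho$. Such a pair satisfies $T(u)-T(u_*)\le\operatorname{gap}+\rho$. A small gap therefore means that the joint model returns an almost optimal TV reconstruction.

### 1.2 Context and Proposed Construction

Three lines of earlier work are relevant.

- Smoothing inside an edge detector is a classical route to well-posedness [2, 3]. Lenzen and Berger [4] give an existence theory for solution-driven TV, formulated as a fixed point problem. In (1.1) the detector is instead part of the energy being minimised.
- Burger et al. [5] regularise both sample and sinogram with isotropic TV, and prove that $\mathcal R$ is continuous on BV. Their model is convex and has no edge detector.
- The Perona–Malik functional degenerates when its regularisation is removed. Gobbino and Picenni [6] find the asymptotic minimum for a second order regularisation in one dimension. This is the closest analogue of our question. The method of matching a microstructure with a lower bound follows the tradition of Kohn and Müller [7].

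We know of no published analysis of minimisers of (1.1) as $\rho\to0$. There are reasons to expect better behaviour than for Perona–Malik: oscillations of $u$ are charged by $\operatorname{TV}(u)$, and $\mathcal R$ smooths them before they reach the detector.

These protections fail because $\mathcal R$ is non-local. A speck of width $\rho$ and height $K$ has total variation of order $K\rho$, but it draws a ridge of slope $K$ along an entire sinusoid. We place such specks around the rim of the field of view. Their sinusoids cut the sinogram domain into cells, between which $v$ can jump almost for free.

### 1.3 Overview and Contributions

The main contribution is a pair of upper and lower bounds for the gap with matching exponents. The exponent is $1/3$ when $\sigma=0$ and $4/9$ when $\sigma$ is a positive multiple of $\rho$. Both cases occur in [1], which uses $\sigma=0$ for experimental data and $\sigma=8\rho$ for phantoms. The lower bounds come from the interface of $Z'$ and $Z''$.

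Section 2 fixes the setting and Section 3 states the results with their hypotheses. Sections 4 and 5 prove the upper and lower bounds.

## 2 Preliminaries

### 2.1 The X-ray Transform

Let $\Omega$ be the open unit disc, $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $Z=\mathbb T\times\mathbb R$. Put $\omega=\omega_\theta=(\cos\theta,\sin\theta)$ and $\omega^\perp=(-\sin\theta,\cos\theta)$. Extending $u$ by zero, define
$$\mathcal Ru(\theta,s)=\int u(s\omega+t\omega^\perp)\,dt,\qquad a(s)=\sqrt{1-s^2}.$$
Thus $\mathcal R1=2a$ for $|s|<1$.

The measured region is $Z'=\Theta\times\mathbb R$, where $\Theta\ne\mathbb T$ is a non-empty finite union of closed arcs of positive length. The data $b\in L^2(Z')$ vanish for $|s|\ge1$. Our lines are oriented. For data which respect reversal of orientation, symmetrising $v$ does not increase $E$, so this convention only rescales the weights.

For $x\in\overline\Omega$ and $p=(\theta,s)$, set
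$$\zeta_x(p)=s-x\cdot\omega,\qquad t_x(\theta)=x\cdot\omega^\perp,\qquad k_x(p)=\rho^{-1}e^{-|\zeta_x(p)|/\rho}.$$
The sinusoid $\{\zeta_x=0\}$ has slope $t_x$. The kernel $k_x$ changes by a bounded factor when $p$ moves by $O(\rho)$. We write $f_r$ for the convolution of $f$ with the unit mass Gaussian of standard deviation $r$.

**Lemma 2.1.** *Let $w\in\operatorname{BV}(\mathbb R^2)$ be supported in $\overline\Omega$ and let $\mu=|Dw|$. Then $\|\mathcal Rw\|_\infty\le\mu(\mathbb R^2)$. For fixed $r/\rho\ge1$, $j\ge1$ and $|\tau|\le1$,*
$$|\nabla^j(\mathcal Rw)_r|\le C_j\rho^{1-j}\int k_x\,d\mu(x),\tag{2.1}$$
$$|(\partial_\theta+\tau\partial_s)(\mathcal Rw)_r|\le C\int(|t_x-\tau|+\rho)\,k_x\,d\mu(x).\tag{2.2}$$

*Proof.* Integration by parts identifies $\partial_s\mathcal Rw$ and $\partial_\theta\mathcal Rw$, at each angle, with the push-forwards of $\omega\cdot Dw$ and $-t_x\,\omega\cdot Dw$ under $x\mapsto x\cdot\omega$. The first identity gives the uniform bound.

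Now convolve both identities with the Gaussian. Its derivatives of order $i$ at $p-p'$ are at most $C_i\rho^{-2-i}e^{-3|p-p'|/\rho}$. For $p'=(\theta',x\cdot\omega_{\theta'})$ we have $|\zeta_x(p)|\le\sqrt2|p-p'|$ and $|t_x(\theta)-t_x(\theta')|\le|\theta-\theta'|$. Integrating in $\theta'$ gives (2.1) and (2.2). ∎

### 2.2 Total Variation Regularisation

As in [1], $\operatorname{TV}(u)=|Du|(\Omega)$. We use the standard trace, Poincaré, coarea and chain rule theorems for BV [8].

Call a sample *regular* if it is a bounded BV function and
$$|Du|(B_r(x)\cap\Omega)\le Cr\quad\text{for all }x\text{ and }r.$$
Samples which are Lipschitz on finitely many Lipschitz pieces are regular.

**Lemma 2.2.** *Sub-level sets of $T$ are bounded in $\operatorname{BV}(\Omega)$. There is a unique minimiser $u_*$, and it is regular.*

Results of this kind are known, see [9] for boundedness. A short proof is contained in Appendix A.

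### 2.3 Directional Total Variation Regularisation

Fix $\kappa\ge0$ and let $\sigma=\kappa\rho$. The structure tensor of $d$ is
$$M=(\nabla d_\rho\nabla d_\rho^T)_\sigma=\lambda_1e_1e_1^T+\lambda_2e_2e_2^T,\qquad\lambda_1\ge\lambda_2 .$$
With $\Delta=\lambda_1-\lambda_2$ and $\Sigma=\lambda_1+\lambda_2$, we take
$$A_d=c_1e_1e_1^T+c_2e_2e_2^T,\qquad c_1=\varepsilon+\frac{\tanh\Sigma}{1+\beta_3\Delta^2},\qquad c_2=\varepsilon+\tanh\Sigma .$$
These are the coefficients of [1, Section 5.1], where $\varepsilon=10^{-6}$. We allow any $\varepsilon\in[0,1]$ and fix $\beta_3>0$.

For $v\in L^2(Z)\cap\operatorname{BV}_{\rm loc}(Z)$, the last integral in (1.1) means $\int|A\nu|\,d|Dv|$, where $Dv=\nu|Dv|$. For unit vectors $\nu$,
$$\max(c_1,\;c_2|e_2\cdot\nu|)\le|A\nu|\le c_1+|e_2\cdot\nu|.\tag{2.3}$$

## 3 The Joint Model at Small Blur

Throughout, $\rho$ is sufficiently small, $L=\log(1/\rho)$, and
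$$q=\begin{cases}1&\kappa=0,\\4&\kappa>0,\end{cases}\qquad\gamma=\frac q{2q+1}.$$
Constants may depend on $\Theta,\kappa,\alpha_i,\beta_1,\beta_3$ and the data. They never depend on $\rho$ or $\varepsilon$, and they depend on $\beta_2$ only when it is declared fixed.

**Theorem 3.1 (Collapse).** *Let $\rho\to0$, and let $\beta_2$ and $\varepsilon$ depend on $\rho$ in such a way that $\beta_2(\varepsilon+\rho L)\to0$. Then, for all data, $\operatorname{gap}\to0$ and almost minimisers satisfy $u\to u_*$ in $L^1(\Omega)$.*

**Theorem 3.2 (Rate).** *Fix $\beta_2$. If $b=\mathcal Ru^\dagger$ on $Z'$ for a regular sample $u^\dagger$, then*
$$\operatorname{gap}\le C(\varepsilon+\rho^\gamma L).$$

For the converse we need one ray, at an extreme measured angle, which crosses only a flat part of $u_*$ and whose datum is not fitted exactly.

**Definition 3.3.** The data are *non-degenerate* if there are $p_0=(\theta_0,s_0)\in\partial\Theta\times(0,1)$ and a strip $W=\{x\in\Omega:|\zeta_x(p_0)|<r_0\}$, with $r_0>0$, such that:

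1. $u_*$ is a positive constant on $W$, and $T(u)-T(u_*)\ge c|Du|(W)$ for some $c>0$ and all $u\ge0$;
2. $b$ has a finite limit $b_0\ne\mathcal Ru_*(p_0)$ at $p_0$ from within $Z'$.

**Theorem 3.4 (Lower bounds).** *Suppose that the data are non-degenerate.*

*(a) For fixed $\beta_2$ and every $\eta>0$,*
$$\operatorname{gap}\ge c\,(\varepsilon+\rho^{4/9})\quad\text{if }\kappa>0,\qquad\operatorname{gap}\ge c_\eta(\varepsilon+\rho^{1/3+\eta})\quad\text{if }\kappa=0 .$$

*(b) If the hypotheses of Theorem 3.2 also hold and $\varepsilon\le\rho^\gamma$, then every almost minimiser satisfies*
$$|Du|(W)=\rho^{\gamma+o(1)},\qquad T(u)-T(u_*)=\rho^{\gamma+o(1)} .$$

*(c) If $\beta_2,\varepsilon$ depend on $\rho$ and $\operatorname{gap}\to0$, then $\beta_2\varepsilon\to0$. If moreover $\kappa=0$, then $\beta_2\rho^{1+\eta}\to0$ for every $\eta>0$.*

Part (b) gives the order of the variation which the joint model adds to a region where $u_*$ is flat. Part (c) shows that the hypothesis of Theorem 3.1 is nearly necessary when $\kappa=0$.

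**Example 3.5.** Let $g=1_{B_{1/2}}-c_*$ on $\Omega$, where $c_*\in(0,1)$ is chosen so that $\langle\mathcal Rg,\mathcal R1\rangle_{Z'}=0$. Take exact data from the two-disc phantom $u^\dagger=1+\vartheta g$. By this orthogonality and the Poincaré inequality,
$$T(u)-T(1)\ge\beta_1\operatorname{TV}(u)-\alpha_2\vartheta\langle\mathcal Rg,\mathcal R(u-1)\rangle_{Z'}\ge(\beta_1-C\vartheta)\operatorname{TV}(u).$$
For small $\vartheta>0$ we get $u_*=1$ and condition 1. Near $s_0=3/4$ we have $b=(1-\vartheta c_*)\mathcal Ru_*$, which gives condition 2. Hence both exponents are attained for every angular range and every fixed choice of weights.

Finally, the hypothesis $\rho>0$ in [1, Theorem 3.1] cannot be dropped, even with a positive floor. When $\rho=\sigma=0$, the energy is unambiguously defined on pairs for which $\mathcal Ru$ is $C^1$ near the support of $Dv$.

**Proposition 3.6.** *For $\rho=\sigma=0$ and every $\varepsilon\ge0$, the energy is not lower semi-continuous on these pairs, even for strong convergence in $\operatorname{BV}(\Omega)\times L^2(Z)$.*

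The proof is contained in Appendix B.

## 4 The Upper Bound

### 4.1 Sketch Proof

The construction has two steps.

- Lemma 4.1 approximates the desired sinogram, with squared error about $\delta$, by a function which jumps only on $O(1/\delta)$ sinusoids.
- Lemma 4.2 forges edges on these sinusoids with specks of height about $K$. This costs about $\rho K/\delta$ and lowers the price of a jump to about $\varepsilon+K^{-q}$.

Balancing $\delta$, $\rho K/\delta$ and $K^{-q}$ gives $\delta=\rho^\gamma$.

The two values of $q$ have a geometric origin. If $\sigma=0$, we put the jump on the flank of a ridge, where the background tilts the detected direction by $O(1/K)$. If $\sigma>0$, we can put it on the crest, where the tilts from the two flanks cancel.

In this section we fix a comparison sinogram
$$b^\dagger=\mathcal Ru^\dagger+g,\qquad u^\dagger\text{ regular},\quad g\in C_c^1(\mathbb T\times(-1,1)),$$
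and constants may depend on $u^\dagger$ and $g$. We also fix a smooth, radially non-increasing function $\varphi\ge0$ of unit mass, supported in $B_{1/2}$.

### 4.2 Approximation on a Grid of Sinusoids

For $|s|<1$, use the fan-beam coordinates $\phi_\pm=\theta\pm\arccos s$. These are the angles of the endpoints of the chord. They identify $\mathbb T\times(-1,1)$ with $\mathbb T^2$ minus its diagonal, and
$$d\theta\,ds=\tfrac a2\,d\phi_+d\phi_-,\qquad\partial_{\phi_\pm}=\tfrac12(\partial_\theta\mp a\partial_s),\qquad a=\bigl|\sin\tfrac{\phi_+-\phi_-}2\bigr| .$$
The sinusoid $\Gamma(\phi)=\{s=\cos(\theta-\phi)\}$ of the rim point $\omega_\phi$ becomes $\{\phi_+=\phi\}\cup\{\phi_-=\phi\}$.

Let $\delta=2\pi/n^2$ for a large integer $n$. For $0\le i<n^2$, put $\phi_i=\phi_0+i\delta$ and $\Gamma_i=\Gamma(\phi_i)$. These curves form a square grid on $\mathbb T^2$. In $Z$, each edge of the grid is a graph of slope at most 1 over an angular interval of length $\delta/2$. The curves with $n\mid i$ form the *coarse grid*, whose spacing is $\sqrt{2\pi\delta}$.

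**Lemma 4.1.** *There are an offset $\phi_0$, a non-negative $\tilde u\in C^\infty(\overline\Omega)$, a function $v_0$ constant on grid cells, and numbers $G_i\ge1$ with the following properties, where $d=\mathcal R\tilde u$.*

1. *$\operatorname{TV}(\tilde u)\le\operatorname{TV}(u_*)+C\delta$, $\ \|d-\mathcal Ru_*\|_1+\|d-\mathcal Ru_*\|_2^2\le C\delta$ and $\|\nabla d\|_1\le C$.*
2. *$\|v_0\|_\infty+|Dv_0|(Z)\le C$, all edges on which $v_0$ jumps lie in $\{a\ge\delta^{1/4}\}$, and*
$$\|v_0-b^\dagger\|_{Z'}^2+\|v_0-d\|_{Z''}^2\le C\delta\log(1/\delta).$$
3. *Within distance $\delta/2$ of each jump edge on $\Gamma_i$, we have $|\nabla d|+\delta^{5/4}|\nabla^2d|\le CG_i$.*
4. *$\sum_iG_i\le C\delta^{-1}\log(1/\delta)$.*

*Proof.* **Smoothing.** Define
$$\tilde u(x)=\int u_*((1-\delta)x+\delta y)\varphi(y)\,dy .$$
Then $\tilde u$ is bounded, $\operatorname{TV}(\tilde u)\le(1-\delta)^{-1}\operatorname{TV}(u_*)$ and $\|\tilde u-u_*\|_1\le C\delta$. This gives the first two bounds in property 1. Smooth $u^\dagger$ in the same way and put $d^\dagger=\mathcal R\tilde u^\dagger+g$, so that $\|d^\dagger-b^\dagger\|_2^2\le C\delta$.

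Let $\mu=|Du_*|+|Du^\dagger|$ and, for $|s|<1$,
$$N_j(p)=\delta^{-1}\mu\{x:|\zeta_x(p)|\le j\delta\},\qquad G=a^{-1}+N_3 .$$
By Lemma 2.2, $\mu(B_r)\le Cr$. Fubini's theorem then gives
$$\int G\le C,\qquad\int N_j^2\le C_j\iint\frac{d\mu(x)\,d\mu(y)}{\max(\delta,|x-y|)}\le C_j\log(1/\delta).\tag{4.1}$$
The second estimate is a version of Córdoba's $L^2$ argument [10].

For $j=1,2$ we have $|\nabla^j\tilde u(x)|\le C\delta^{-1-j}\mu(B_{2\delta}(x))\le C\delta^{-j}$. With $x_\pm=s\omega\pm a\omega^\perp$,
$$\partial_sd=\int_{-a}^a\omega\cdot\nabla\tilde u\,dt-\frac sa\bigl(\tilde u(x_+)+\tilde u(x_-)\bigr),$$
$$\partial_\theta d=s\bigl(\tilde u(x_+)-\tilde u(x_-)\bigr)-\int_{-a}^at\,\omega\cdot\nabla\tilde u\,dt .$$
Differentiating once more produces boundary terms of size $O(\delta^{-1}a^{-2}+a^{-3})$. Hence
$$|\partial_sd|+a^{-1}|\partial_\theta d|\le C(a^{-1}+N_2),\qquad|\nabla^2d|\le\frac{C(a^{-1}+N_2)}{\delta a}\quad\text{if }a\ge\delta.\tag{4.2}$$
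This completes property 1. The first bound in (4.2) also holds for $d^\dagger$.

**The function $v_0$.** Both $d$ and $d^\dagger$ are bounded by $Ca$. Multiply each by $\chi(a\delta^{-1/4})$, where $\chi$ is a smooth cut-off equal to 0 on $[0,2]$ and to 1 on $[3,\infty)$. The squared $L^2$ error is $O(\delta)$. Either product $f$ satisfies $|\nabla_\phi f|\le CaG$, so (4.1) gives
$$\int_{\mathbb T^2}|\nabla_\phi f|\le C,\qquad\int_{\mathbb T^2}|\nabla_\phi f|^2\le C\int aG^2\,d\theta\,ds\le C\log(1/\delta).$$

Replace $f$ by its mean on each coarse square. By the Poincaré inequality, the squared error is $O(\delta\log(1/\delta))$ and the result has variation $O(1)$. It vanishes on every coarse square meeting $\{a\le\delta^{1/4}\}$.

Let $v_0$ be this approximation of $d^\dagger$ on the fine cells contained in $Z'$, and the approximation of $d$ on the other cells. Set $v_0=0$ for $|s|\ge1$. Only $O(1/\delta)$ fine cells meet $\partial Z'$, each with perimeter $O(\delta)$ and area $O(\delta^2)$. This proves property 2.

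Define $G_i$ to be 1 plus the supremum of $G$ over the jump edges on $\Gamma_i$, with $G_i=1$ if there are none. Property 3 follows from (4.2). Every jump edge is within $C\delta$ of $\partial Z'$ or lies on the coarse grid. To prove property 4 we treat these two kinds separately.

**Edges near the interface.** Let $\theta_0\in\partial\Theta$ and $s_i=\cos(\theta_0-\phi_i)$. Only indices with $a(s_i)\ge\delta^{1/4}/2$ contribute, each by at most $C/a(s_i)+N_C(\theta_0,s_i)$. The first terms sum to $O(\delta^{-1}\log(1/\delta))$. The points $s_i$ have spacing comparable to $\delta a(s_i)$ on each of the two monotone branches of the cosine. So the second terms sum to at most
$$\frac C\delta\int\frac{d\mu(x)}{\max(a(x\cdot\omega_{\theta_0}),\delta^{1/4})}\le\frac C\delta\log(1/\delta).$$
Here we used that $\{x\in\Omega:a(x\cdot\omega_{\theta_0})\le r\}$ consists of two caps of diameter at most $2r$, and so has mass at most $Cr$.

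**Coarse edges.** Let $p\in\Gamma(\phi)$ with $a(p)\ge\delta^{1/4}$. The tube defining $N_3(p)$ lies within $Ca(p)$ of $\omega_\phi$. At the point $p'\in\Gamma(\phi)$ with angle $\theta'$, we have $\zeta_x(p')=(\omega_\phi-x)\cdot\omega_{\theta'}$. Thus $N_3(p)\le N_C(p')$ and $a(p')\ge a(p)/2$ whenever $|\theta'-\theta|\le\delta/a(p)$. It follows that
$$\sup_{\Gamma(\phi)\cap\{a\ge\delta^{1/4}\}}N_3^2\le\frac C\delta\int_{\mathbb T}N_C(p')^2a(p')\,d\theta' .$$
Integrate in $\phi$, using $|ds|=a\,d\phi$ and (4.1). The mean over $\phi$ of the supremum of $G$ on the same set is therefore at most $C\delta^{-1/2}\log^{1/2}(1/\delta)$. There are $O(\delta^{-1/2})$ coarse curves, so some offset $\phi_0$ gives property 4. ∎

### 4.3 Forging the Edges

**Lemma 4.2.** *There is a constant $K_0$ such that, if*
$$\delta\ge\rho^{1/2},\qquad K\ge K_0,\qquad\rho KL\le\delta,\tag{4.3}$$
*then there are $0\le w\in C_c^\infty(\Omega)$ and $v$ with $\operatorname{TV}(w)\le C\rho KL/\delta$, $\|v-v_0\|_2^2\le C\rho$ and*
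$$\int|A_{\mathcal R(\tilde u+w)}Dv|\le C\bigl(\varepsilon+K^{-q}+\rho L\delta^{-5/4}\bigr).$$

*Proof.* Put $K_i=KG_i$, $y_i=(1-2\rho)\omega_{\phi_i}$ and
$$w(x)=\sum_iK_i\,\varphi\Bigl(\frac{x-y_i}\rho\Bigr).$$
Property 4 gives the bound on $\operatorname{TV}(w)$, and also $\sum K_i\le C/\rho$.

The $i$th speck has transform $K_i\rho P(\zeta_{y_i}/\rho)$, where $P$ is the projection of $\varphi$. This profile is a mixture of indicators of symmetric intervals. Its one-dimensional Gaussian convolutions therefore satisfy
$$P_\lambda'(0)=0,\qquad P_\lambda''(0)<0,\qquad P_\lambda'(1)<0\qquad(\lambda>0).\tag{4.4}$$
Write $\mathcal E=\rho\delta^{-5/4}$ and note that $\mathcal E\le\rho^{3/8}$.

**Separating the ridges.** We have the identity
$$|s-\cos(\theta-\phi_j)|=2\Bigl|\sin\frac{\phi_+-\phi_j}2\,\sin\frac{\phi_--\phi_j}2\Bigr|,$$
and the larger of the two sines has modulus at least $a/2$. Trim an angular length $C_1\rho L\delta^{-1/4}$ from both ends of every jump edge. This is a fraction $O(\mathcal EL)$ of its length. For $C_1$ large, a trimmed edge on $\Gamma_i$ has vertical distance at least $2\rho L$ from every other $\Gamma_j$.

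Move the jump on each trimmed edge vertically to a curve
$$s=y_i\cdot\omega+\rho z(\theta),\qquad|z|\le1,$$
with $z$ chosen below. The displacement is at most $3\rho$, so these modifications have disjoint supports. Call the result $v$. Then $\|v-v_0\|_2^2\le C\rho$. The discarded ends of the edges and the new vertical connecting segments contribute at most $C\mathcal EL\,|Dv_0|(Z)$ to the directional term.

**The structure tensor on a moved edge.** Let $p$ lie on a moved edge, and let $p^0$ be the point of $\Gamma_i$ at the same angle. Write $\nabla\zeta_{y_i}(p)=\lambda\mathbf n$, with $|\mathbf n|=1$ and $1\le\lambda\le\sqrt2$. Put $V_0=\nabla d(p^0)/K_i$, so that $|V_0|\le C/K$.

For a standard Gaussian vector $Y$ in $\mathbb R^2$,
$$M(p)=K_i^2\,\mathbb E[VV^T],\qquad V=K_i^{-1}\nabla(d+\mathcal Rw)_\rho(p+\kappa\rho Y).$$
There are three contributions to $V$. We measure errors in the root mean square norm.

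- The background contributes $V_0+O(\mathcal E)$, by property 3. The region at distance more than $\delta/2$ from $p^0$ adds only $O(\rho^{-2}e^{-c\delta^2/\rho^2})$.
- The $i$th speck contributes $\lambda P_\lambda'(z+\kappa\lambda\,\mathbf n\cdot Y)\mathbf n+O(\rho)$, by Taylor expansion of $\zeta_{y_i}$ at $p$.
- The other specks contribute $O(e^{-cL^2}\sum K_j)=O(\rho)$, because $|\zeta_{y_j}(p)|\ge\rho L$.

Define the random variable $U$ and the constant $U'$ by
$$U=V_0\cdot\mathbf n+\lambda P_\lambda'(z+\kappa\lambda\,\mathbf n\cdot Y),\qquad U'=V_0\cdot\mathbf n^\perp .$$
In the basis $(\mathbf n,\mathbf n^\perp)$ we obtain
$$K_i^{-2}M(p)=\begin{pmatrix}\mathbb E[U^2]&U'\,\mathbb EU\\U'\,\mathbb EU&U'^2\end{pmatrix}+O(\mathcal E).\tag{4.5}$$

*Case $\kappa=0$.* Take $z=1$. By (4.4), $|U|\ge c$ once $K_0$ is large. The off-diagonal entry of (4.5) is $O(K^{-1}+\mathcal E)$.

*Case $\kappa>0$.* Choose $z(\theta)$ near zero such that
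$$\mathbb EU=V_0\cdot\mathbf n+\lambda P'_{\lambda\sqrt{1+\kappa^2}}(z)=0 .$$
For $K_0$ large, (4.4) and the implicit function theorem give a smooth solution. Property 3 gives $|z'|\le C\delta^{-5/4}$. The off-diagonal entry of (4.5) is now $O(\mathcal E)$. Also $\mathbb E[U^2]=\operatorname{Var}U\ge c$, since $P'_\lambda$ is non-constant and $(z,\lambda)$ ranges over a compact set.

In both cases the normal of the moved edge is $\nu=\mathbf n+O(\mathcal E)$, and the diagonal entries of (4.5) differ by at least a positive constant. Hence $\Delta\ge cK^2$ and $|e_2\cdot\nu|\le C(K^{-q}+\mathcal E)$. By (2.3),
$$|A\nu|\le\varepsilon+C(K^{-4}+K^{-q}+\mathcal E).$$
The moved edges carry variation $O(1)$, which completes the proof. ∎

### 4.4 Proof of Theorems 3.1 and 3.2

Assume (4.3) and put $u=\tilde u+w$ and $e=\mathcal Ru-\mathcal Ru_*$. Lemmas 2.1, 4.1 and 4.2 give $\|e\|_1+\|e\|_2^2\le C(\delta+\rho KL/\delta)$. Since $\mathcal Ru_*-b^\dagger$ is bounded,
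$$\tfrac12\|\mathcal Ru-b\|_{Z'}^2-\tfrac12\|\mathcal Ru_*-b\|_{Z'}^2\le C\|e\|_1+\|e\|_2^2+\|b-b^\dagger\|_{Z'}^2 .$$
Adding the other terms of $E(u,v)$ yields
$$\begin{aligned}\operatorname{gap}\le{}&(\alpha_2+\alpha_3)\|b-b^\dagger\|_{Z'}^2\\&+C\Bigl[\delta\log\frac1\delta+\frac{\rho KL}\delta+\beta_2\bigl(\varepsilon+K^{-q}+\rho L\delta^{-5/4}\bigr)\Bigr].\end{aligned}\tag{4.6}$$

For Theorem 3.2, take $b^\dagger=\mathcal Ru^\dagger$, $\delta\asymp\rho^\gamma$ and $K=\delta^{-1/q}$. Then $\rho K/\delta\asymp\delta$ and (4.3) holds. Also $\rho\delta^{-5/4}\le C\delta$, because $\gamma\le4/9$. So (4.6) gives the stated rate.

For Theorem 3.1, take $u^\dagger=0$, fix $g$ and $\delta$, and put $K=\sqrt{(1+\beta_2)/(\rho L)}$. Both $\rho KL$ and $\beta_2/K$ tend to zero, so
$$\limsup_{\rho\to0}\operatorname{gap}\le(\alpha_2+\alpha_3)\|b-g\|_{Z'}^2+C\delta\log(1/\delta).$$
Let $\delta\to0$ and then $g\to b$ in $L^2(Z')$. Thus the gap tends to zero, and almost minimisers give a minimising family for $T$. Compactness and uniqueness in Lemma 2.2 imply $u\to u_*$ in $L^1$. ∎

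## 5 The Lower Bound

### 5.1 Sketch Proof

If the energy is within $\delta$ of $T(u_*)$, then $v$ must pass from $b$ to $\mathcal Ru$ in a layer of width $O(\delta)$ at the interface. We cut this layer into boxes. Each sinusoid meets only a bounded number of them, so some box receives little help from the variation of $u$. In that box we test $Dv$ against a divergence-free field.

The main difficulty is that $A$ is also small where the detected gradient nearly vanishes. The field must avoid those points. For $\kappa>0$ we use a bilinear estimate for crossing sinusoids. For $\kappa=0$ we use the following result.

**Yomdin's theorem** [11]. *Let $\Pi$ be a polynomial of degree at most $j$ on a square of side $r$. Its values at points where $|\nabla\Pi|\le\lambda$ can be covered by $C_j$ intervals of length $\lambda r$.*

### 5.2 The Cost of Crossing the Interface

**Lemma 5.1.** *Let the data be non-degenerate. There is $\delta_0>0$ with the following property. Suppose that $\rho^{1/2}\le\delta\le\delta_0$ and $E(u,v)\le T(u_*)+\delta$, and put*
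$$m=|Du|(W),\qquad K=1+m\delta/\rho .$$
*Then $m\le C\delta$ and $\beta_2\varepsilon\le C\delta$. Moreover, for every $\eta>0$,*
$$\delta K^{1+\eta}\ge c_\eta\beta_2\quad\text{if }\kappa=0,\qquad\delta K^4\ge c\min(1,\beta_2)\quad\text{if }\kappa>0 .$$

*Proof.* We decrease $\delta_0$ as needed.

**Step 1: localisation.** Definition 3.3 gives $m\le C\delta$. Let $\bar u$ be the mean of $u$ on $W$, and put $w=(u-\bar u)1_W$ and $\mu=|Dw|$. The trace and Poincaré inequalities give $\mu(\mathbb R^2)\le Cm$.

Fix a small rectangle $Q$ centred at $p_0$, all of whose chords lie in $W$. On $Q$,
$$\mathcal Ru=d^0+\mathcal Rw,\qquad d^0(s)=2\bar u\,a(s),\qquad|\mathcal Rw|\le C\delta .$$
Optimality of $u_*$ gives $\frac{\alpha_2}2\|\mathcal Ru-\mathcal Ru_*\|_{Z'}^2\le T(u)-T(u_*)$. So $\bar u$ is within $C\sqrt\delta$ of the value of $u_*$ on $W$. In particular, $c\le-\partial_sd^0\le C$ on $Q$.

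By condition 2, for $Q$ small there is a fixed smooth Lipschitz function $H:\mathbb R\to[0,1]$ with $H(b)=0$ on $Q\cap Z'$ and $H(\mathcal Ru)=1$ on $Q$. The energy bound and the chain rule show that $\tilde v=H(v)$ satisfies
$$\int_Q|\tilde v-1_{Z''}|^2+\beta_2\int_Q|AD\tilde v|\le C\delta .$$

**Step 2: choosing a box.** Let $h=\Lambda\delta$, where $\Lambda\ge1$ will be fixed in Step 3. Until then, constants do not depend on $\Lambda$.

In the middle half of $Q$, take at least $c/h$ points $p_j=(\theta_0,s_j)$ spaced $20h$ apart. The closed squares of side $2h$ centred at these points are disjoint. So are the strips $\{x:|\zeta_x(p_j)|<10h\}$. By averaging, one square $B$ and its strip $X$ satisfy
$$\mu(X)\le Cmh,\qquad\int_B|\tilde v-1_{Z''}|^2+\beta_2\int_B|AD\tilde v|\le C\delta h.\tag{5.1}$$

Define
$$d=(\mathcal Ru)_{\rho\sqrt{1+\kappa^2}},\qquad F(p)=\int_Xk_x(p)\,d\mu(x).$$
Then $\int F\,ds=2\mu(X)$ at every angle, and $F\le\mu(X)/\rho$.

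Apply Lemma 2.1 on the doubled square $2B$. Points $x\notin X$ have $|\zeta_x|\ge h\ge\rho^{1/2}$ there, so their contribution is smaller than every power of $\rho$. The same holds for the Gaussian tails from outside $Q$, since $\|\mathcal Ru\|_\infty\le C$ by Lemmas 2.1 and 2.2. Thus, on $2B$,
$$|d-d^0|\le C\delta,\qquad|\nabla d-\nabla d^0|\le C(F+\rho),\qquad\rho^{j-1}|\nabla^jd|\le C_j(1+F).\tag{5.2}$$

There is therefore $c_0\in(0,1]$ such that, for all large $\Lambda$, an open interval $I$ of length $3c_0h$ separates the values of $d$ on the top of $B$ from those on the bottom.

**Step 3: a flux inequality.** Let $\Xi=(\Xi_1,\Xi_2)$ be a smooth divergence-free field on $B$ which vanishes on the top and bottom. Its flux $\int\Xi_1\,ds$ does not depend on $\theta$. Suppose that the flux is at least $c_0h$ and that $|\Xi_1|\le1+|\nabla d|$.

Choose a cut-off $\chi(\theta)\in[0,1]$ which vanishes at the sides of $B$, with $\chi(\theta_0)=1$ and $|\chi'|\le2/h$. Then
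$$\int_B\chi\,\Xi\cdot D\tilde v=-\int_B\tilde v\,\chi'\,\Xi_1 .$$
With $1_{Z''}$ in place of $\tilde v$, the right side equals the flux up to sign. By (5.1), (5.2) and Cauchy–Schwarz, this replacement causes an error of at most
$$\frac Ch\int_B\bigl(|\tilde v-1_{Z''}|+F\bigr)\le Ch(\Lambda^{-1/2}+\delta).$$
Fix $\Lambda$ large and then $\delta_0$ small, so that the error is at most $c_0h/2$. Using (5.1) again, we conclude for any such field and any $J>0$ that
$$|\Xi\cdot\nu|\le J|A\nu|\ \text{ on }B\text{ for all }\nu\quad\Longrightarrow\quad\beta_2\le CJ\delta.\tag{5.3}$$

If $\varepsilon>0$, take $\Xi=(\Phi(s),0)$ for a cut-off $\Phi$, and $J=1/\varepsilon$. This proves $\beta_2\varepsilon\le C\delta$.

With $\Lambda$ fixed, we have $\mu(X)\le CK\rho$. The gradient bound in (5.2) also holds for $(\mathcal Ru)_\rho$, whose gradient is $O(1/\rho)$ everywhere. Together with Jensen's inequality, this gives
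$$|\nabla d|^2\le\Sigma\le CK^2\quad\text{on }B.\tag{5.4}$$

For a small $\lambda>0$, consider the compact set
$$\mathcal N=\{p\in B:|\nabla d(p)|\le\lambda\}.$$
Since $|\nabla d^0|\ge c$, (5.2) gives $F\ge c$ on $\mathcal N$.

**Step 4: the case $\kappa=0$.** We show that most level curves of $d$ avoid $\mathcal N$.

Fix $j\ge3$ and cover $B$ by a grid of squares of side $\rho$. For a square $S$ meeting $\mathcal N$, put $F_S=\sup_SF\ge c$. Divide $S$ into squares of side $\ell\rho$, where $\ell^{-1}=\lceil(F_S/\lambda)^{1/(j-1)}\rceil$.

On each small square, (5.2) shows that a Taylor polynomial of degree $j-1$ approximates $d$ within $C_j\lambda\ell\rho$, and its gradient approximates $\nabla d$ within $C_j\lambda$. Yomdin's theorem gives
$$|d(\mathcal N\cap S)|\le C_j\ell^{-2}\lambda\ell\rho\le C_j\rho F_S\lambda^{(j-2)/(j-1)} .$$
Since $F$ changes by a bounded factor on each $S$,
$$\sum_SF_S\le C\rho^{-2}\int_{2B}F\le CKh/\rho .$$
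Hence $|d(\mathcal N)|\le c_0h$ if we take $\lambda=c_jK^{-(j-1)/(j-2)}$ with $c_j$ small.

Choose $\Phi\in C_c^\infty(I\setminus d(\mathcal N))$ with $0\le\Phi\le1$ and $\int\Phi\ge c_0h$. The field
$$\Xi=\Phi(d)\,(-\partial_sd,\ \partial_\theta d)$$
is admissible in Step 3, with flux $\int\Phi$. As $\sigma=0$, it is parallel to $e_2$ and $\Sigma=|\nabla d|^2$. On its support, (2.3) and (5.4) give
$$|\Xi\cdot\nu|\le\frac{|\nabla d|}{\tanh|\nabla d|^2}|A\nu|\le C(K+\lambda^{-1})|A\nu| .$$
By (5.3), $\beta_2\le C_j\delta K^{(j-1)/(j-2)}$. Taking $j$ large proves the claim.

**Step 5: the case $\kappa>0$.** We may assume $\delta K^4\le1$. We show that most horizontal lines avoid $\mathcal N$.

Put $\tau_0=c'/K$ and $\lambda=c''\tau_0$, with small constants $c',c''$. For $\delta_0$ small we have $h\le\tau_0$. Also $\rho K/\tau_0\le\delta^{3/2}/c'$ is as small as we wish. By (2.2), for $|\tau|\le1$,
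$$|(\partial_\theta+\tau\partial_s)d-\tau\partial_sd^0|\le C\int_X|t_x-\tau|k_x\,d\mu(x)+C\rho K\quad\text{on }B .$$
For $c''$ small, it follows that
$$\int_X|t_x-\tau|k_x\,d\mu(x)\ge c\tau_0\quad\text{on }\mathcal N,\text{ whenever }\tau_0\le|\tau|\le1.\tag{5.5}$$

Let $X_0=\{y\in X:|t_y(\theta_0)|\le2\tau_0\}$. On $B$, we have $|t_y|\le3\tau_0$ for $y\in X_0$ and $|t_y|\ge\tau_0$ for $y\in X\setminus X_0$. Apply (5.5) with $\tau=t_y$ for the latter points. On $\mathcal N$ this yields
$$c\le F\le\int_{X_0}k_y\,d\mu(y)+\frac C{\tau_0}\iint_{X\times X}|t_x-t_y|\,k_xk_y\,d\mu(x)\,d\mu(y).\tag{5.6}$$

We take the supremum over $|\theta-\theta_0|\le h$ and integrate in $s$. For $y\in X_0$,
$$\int\sup_\theta k_y\,ds\le2+6\tau_0h/\rho .$$

For the double integral, set $l=(x-y)\cdot\omega/\rho$. Then
$$\int k_xk_y\,ds=\rho^{-1}(1+|l|)e^{-|l|},\qquad\frac{dl}{d\theta}=\frac{t_x-t_y}\rho .$$
For $x\ne y$, the function $l$ takes each value at most twice on $\mathbb T$. Therefore $\int_Z|t_x-t_y|k_xk_y\le8$. On an angular interval of radius $\rho$, the product $k_xk_y$ changes by a bounded factor, and the mean of $t_x-t_y$ is $\rho^{-1}\sin\rho$ times its central value. Hence
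$$\int\sup_\theta\bigl(|t_x-t_y|k_xk_y\bigr)\,ds\le C/\rho .$$

By (5.6) and $\mu(X)\le CK\rho$, the projection of $\mathcal N$ onto the $s$-axis has measure at most
$$C\bigl(K\rho+c'h+K^3\rho/c'\bigr).$$
Since $K^3\rho\le\delta^{5/4}$, this is at most $h/2$ once $c'$ and then $\delta_0$ are small.

Choose a smooth cut-off $\Phi(s)\in[0,1]$ which vanishes on this projection and at the top and bottom of $B$, with $\int\Phi\ge h$. Put $\Xi=(\Phi,0)$. On its support, (5.4) gives $\lambda^2\le\Sigma\le CK^2$, and so
$$c_1\ge\frac{\tanh\Sigma}{1+\beta_3\Sigma^2}\ge c\min(\lambda^2,K^{-4})\ge cK^{-4}.$$
Now (2.3) and (5.3) give $\beta_2\le C\delta K^4$. ∎

### 5.3 Proof of Theorem 3.4

Put $\delta=\max(2\operatorname{gap},\rho^{1/2})$. If $\delta>\delta_0$, then (a) is immediate for small $\rho$. Otherwise Lemma 5.1 applies to some pair, and $K\le C\delta^2/\rho$.

For fixed $\beta_2$ we obtain
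$$\delta^9\ge c\rho^4\quad\text{if }\kappa>0,\qquad\delta^{3+2\eta}\ge c_\eta\rho^{1+\eta}\quad\text{if }\kappa=0 .$$
In either case $\delta>\rho^{1/2}$ for small $\rho$, so $\delta=2\operatorname{gap}$. Together with $\varepsilon\le C\delta$, this proves (a).

In (c) we have $\delta\to0$. The lemma gives $\beta_2\varepsilon\le C\delta$ and, when $\kappa=0$, $\beta_2\rho^{1+\eta}\le C_\eta\delta^{3+2\eta}$.

For (b), Theorem 3.2 lets us apply the lemma to every almost minimiser with $\delta=C\rho^\gamma L$. Then $K\ge\rho^{-\gamma/q+o(1)}$, and hence
$$m=\frac{\rho(K-1)}\delta\ge\rho^{1-\gamma-\gamma/q+o(1)}=\rho^{\gamma+o(1)} .$$
The chain $cm\le T(u)-T(u_*)\le\delta$ completes the proof. ∎

## 6 Conclusions and Outlook

With the coefficients of [1] and fixed weights, the blur cannot be removed from the joint model without losing its directional effect on global minimisers. As $\rho\to0$, the optimal energy for exact regular data comes within $O(\varepsilon)$ of the TV optimum. If the floor also vanishes, the reconstruction converges to the TV reconstruction. The exponents $1/3$ and $4/9$ are optimal, and $\beta_2$ must grow almost as fast as $1/\rho$ to prevent the collapse when $\varepsilon=0$.

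These results concern the continuum energy on a disc, with $\sigma/\rho$ fixed and the coefficient functions not rescaled with $\rho$. They make no claim about the fixed-resolution computations of [1], which use local descent. They do bear on the suggestion in [1, Section 6] of seeking algorithms that avoid local minima: for small blur and floor, a global solver would return nearly the TV reconstruction.

Our bounds still differ by a logarithm when $\kappa>0$, and by a factor $\rho^{o(1)}$ when $\kappa=0$. We have also not determined the rates when $\sigma$ stays fixed or when $u$ is subject to an upper bound.

## Appendix A. Lemma 2.2

The map $\mathcal R:L^2(\Omega)\to L^2(Z)$ is bounded, and $\mathcal R1\ne0$ on $Z'$. With the Poincaré inequality, this shows that sub-level sets of $T$ are bounded in BV. A minimiser exists by the direct method. The limited angle transform is injective, by the Fourier slice theorem and the analyticity of $\hat u$. So $T$ is strictly convex and the minimiser is unique.

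Let $\xi=\alpha_2\mathcal R^*[1_{Z'}(b-\mathcal Ru_*)]\in L^2(\Omega)$. Optimality gives
$$\beta_1\bigl(\operatorname{TV}(u_*)-\operatorname{TV}(u)\bigr)\le\langle\xi,u_*-u\rangle\quad\text{for all }u\ge0.\tag{A.1}$$

Take $u=\min(u_*,k)$ and put $f=(u_*-k)_+$. For large $k$, the function $f$ vanishes on at least half of $\Omega$. The coarea formula and the Sobolev–Poincaré inequality then give
$$\beta_1\operatorname{TV}(f)\le\|\xi1_{\{u_*>k\}}\|_2\|f\|_2\le C\|\xi1_{\{u_*>k\}}\|_2\operatorname{TV}(f).$$
The factor $\|\xi1_{\{u_*>k\}}\|_2$ tends to zero, so $f=0$ for large $k$. Thus $u_*$ is bounded.

Finally, take $u=u_*1_{\Omega\setminus B_r(x)}$ in (A.1). This gives
$$|Du_*|(B_r(x)\cap\Omega)\le\bigl(2\pi+\sqrt\pi\,\beta_1^{-1}\|\xi\|_2\bigr)\|u_*\|_\infty\,r .\qquad∎$$

## Appendix B. Proposition 3.6

Let $y=(1/2,0)$, let $\varphi$ and $P$ be as in Section 4, and choose $z$ with $P'(z)\ne0$. For small $r>0$, put
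$$u^{(r)}=1+r^{-1/2}\varphi\Bigl(\frac{x-y}r\Bigr),\qquad v^{(r)}=1_{\{y\cdot\omega+rz<s<3/4\}} .$$
As $r\to0$, we have $u^{(r)}\to1$ in BV and $v^{(r)}\to v=1_{\{y\cdot\omega<s<3/4\}}$ in $L^2$. All terms of $E$ except the directional term converge. The contribution of the edge $s=3/4$ does not depend on $r$.

On the lower edge of $v^{(r)}$,
$$\nabla\mathcal Ru^{(r)}=\nabla(2a)+r^{-1/2}P'(z)\nabla\zeta_y .$$
So $\Delta\to\infty$ and $e_1$ tends to the normal direction, uniformly. By (2.3), $|A\nu|\to\varepsilon$ on this edge. For the limit pair, $|A\nu|\ge c_1>\varepsilon$ at every point of the lower edge with $s\ne0$. Hence
$$\lim_{r\to0}E(u^{(r)},v^{(r)})<E(1,v).\qquad∎$$
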